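\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode,natbib,fullpage,hyperref}
\title{Data Fusion with Many Historical Controls:\\ Exact Validity and the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\E{\mathbb{E}}
\def\cH{\mathcal{H}}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\ind{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\maketitle

\begin{abstract}
A randomized trial with a small control arm can often draw on many earlier studies, only some of which resemble it. We ask how much power to detect a distributional treatment effect can be gained from $K$ historical sources when an unknown $s$ of them are compatible, and the Type-I error must be controlled even if none is. The compatible sources may be a small minority, and the concurrent controls may be too few to recognize any one of them.

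We construct an exactly valid test-then-pool procedure in which the sources vet one another before the concurrent controls are consulted. For smooth outcome densities it attains the minimax separation rate. We determine this rate up to constants, jointly in the sample sizes, $K$, $s$ and the equivalence radius, whenever the sources and the treatment arm are at least as large as the concurrent control arm, and also in a range of smaller sources. Although there are $\binom Ks$ possible pools, the multiplicity cost is that of $K/s$ hypotheses. A model-free version of the construction extends any valid single-source test to many sources. Finally, under the planted clique conjecture, polynomial-time procedures cannot always attain the optimal gain.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Control patients are often the hardest to recruit to a randomized trial, while control arms of earlier studies are plentiful. Reusing them may increase power, but it can also produce a spurious effect when populations differ. Common safeguards are robust priors \citep{schmidli2014}, prespecified bounds on the bias \citep{kimura2026}, and test-then-pool (TTP) procedures \citep{viele2014,li2020}. When a uniformly most powerful test exists, borrowing cannot improve on it under strict error control \citep{kopp2020}. That obstruction does not apply to tests of whole distributions.

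\citet{yang2026} developed a distributional TTP procedure for one historical source. Their fusion test is an equivalence test in maximum mean discrepancy (MMD). Their partial permutation test uses the historical sample in the statistic but permutes only trial labels. They close by asking how several sources should be merged and jointly calibrated, and suggest weighting each source by its distance from the concurrent controls.

The difficulty is that these distances are measured with the small sample that borrowing is meant to supplement. If an effect is too small for the trial to detect alone, a bias of the same size is also too small for the concurrent controls to detect. Biased sources can then pass an individual comparison and cancel the effect after pooling.

In this paper we overcome this difficulty and determine the best possible gain. Suppose there are $m$ concurrent controls, $n\ge m$ treated patients, and $K$ sources of size $\ell\ge m$. At least $s$ sources lie within $L_2$ distance $\theta$ of the control density. For densities of smoothness $\nu$ in dimension $p$, the smallest effect that a valid test can detect is of order
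\begin{equation}
\min\bigg\{m^{-2\gamma},\ \theta+\sqrt{\frac{\log(eK/s)}{m}}+\Big(\frac{\log(eK/s)}{m\,s\ell}\Big)^{\gamma}+(mn)^{-\gamma}\bigg\},
\qquad \gamma=\frac{\nu}{4\nu+p}.
\label{eq:intro}
\end{equation}
The first entry is the rate without borrowing. In the second, all $s\ell$ compatible observations count, and the number of other sources enters only through a logarithm.

Our contributions are:
\begin{itemize}
\item A fusion stage that finds a pool close to the control distribution, at a resolution that a single source cannot provide (Theorem~\ref{thm:fusion}).
\item An overall test with finite-sample validity for arbitrary sources (Theorem~\ref{thm:overall}).
\item Matching upper and lower bounds, which give \eqref{eq:intro} and a second regime for small sources (Theorem~\ref{thm:minimax}).
\item A model-free extension of any valid single-source test to many sources (Theorem~\ref{thm:any}).
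\item A reduction from planted clique to the multi-source problem (Proposition~\ref{prop:clique}).
\end{itemize}

Section~\ref{sec:background} gives the setting and earlier work, and Section~\ref{sec:method} the procedure. Section~\ref{sec:limits} treats optimality, and Section~\ref{sec:discussion} states what remains open. Proofs are in the appendices.

\section{Background}
\label{sec:background}
We observe independent i.i.d.\ samples: $m\ge2$ controls from $Q_c$, $n\ge m$ treated outcomes from $Q_t$, and $\ell$ outcomes from each of $Q_1,\dots,Q_K$. A possibly randomized test is \emph{valid at level $\alpha$} if it rejects with probability at most $\alpha$ whenever $\cH_0:Q_c=Q_t$ holds, whatever $Q_1,\dots,Q_K$ are. Assumptions about the sources are used only to guarantee power.

For a pool $A\subseteq\{1,\dots,K\}$, write $Q_A=|A|^{-1}\sum_{j\in A}Q_j$. We abbreviate $\int f\,dQ$ to $Qf$. Throughout, $1\le s\le K$ and
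\[
L\coloneqq\log(eK/s),\qquad w\coloneqq\min(m,\ell).
\]

\subsection{MMD and effective dimension}
Let $k$ be a measurable positive definite kernel, with reproducing kernel Hilbert space $\cH_k$ and norm $\|\cdot\|$. The mean embedding of $Q$ is $\xi_Q=\int k(\cdot,x)\,dQ(x)$, and the MMD is $D(P,Q)=\|\xi_P-\xi_Q\|$ \citep{gretton2012}. We write $\xi_c,\xi_t,\xi_j,\xi_A$ for the embeddings of the laws above.

\begin{assumption}[Normalized kernel]
\label{ass:kernel}
For a known $d\ge1$ we have $0\le k\le d$. Moreover, $\sup_x\xi_Q(x)\le1$ for $Q=Q_c,Q_t,Q_1,\dots,Q_K$.
\end{assumption}

The number $d$ acts as an effective dimension. If all densities on $\mathbb R^p$ are bounded by $M$, the assumption holds for the Gaussian kernel of bandwidth $h\le1$, scaled to have integral $1/M$, with $d\asymp h^{-p}$.

\subsection{Existing results}
With one source, our problem is essentially likelihood-free hypothesis testing. \citet{gerber2024} found its sample complexity for smooth densities, allowing misspecification in $L_2$. The case $K=s=1$, $n=\ell$ of \eqref{eq:intro} should be credited to them. \citet{kumar2026} study unequal reference samples on finite alphabets. \citet{aliakbarpour2024} and \citet{kania2026} study tests aided by untrusted predictions, which are supplied to the test as inputs.

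The strategy of extracting a short list from mostly unreliable data, then resolving it with a small trusted sample, is the semi-verified learning of \citet{charikar2017}. \citet{das2023} construct such lists for regression from batches. These works concern estimation. Here even the union of all compatible sources may be too small to estimate $Q_c$ to the accuracy of the effect. \citet{canonne2023} analyze Gaussian mean testing with a minority of corrupted observations. \citet{marienwald2021} pool kernel mean embeddings after pairwise tests between sources. We know of no earlier minimax rate for valid testing with an unknown subset of compatible sources.

\subsection{Warm-up: three direct extensions}
The following informal comparison motivates the method. Take $\ell\ge m$ and $n$ large, and ignore terms that do not involve $d$. The trial alone detects $D^4(Q_c,Q_t)\gtrsim d/m^2$. An oracle that pools the compatible sources detects $D^4\gtrsim d/(ms\ell)$.

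Pooling everything fails, because the average of the sources may equal $Q_t$. Trying each source separately, with a Bonferroni correction, gives $d\log(eK)/(m\ell)$. Trying every pool of size $s$ costs a factor of up to $\log\binom Ks\le sL$, which gives $dL/(m\ell)$. Neither of the last two guarantees improves on the trial when $\ell=m$. Our aim is to reduce the number of pools from $\binom Ks$ to $O(K/s)$ before using any trial data.

\section{Method}
\label{sec:method}

\subsection{Shortlisting by endorsement}
Let $\cA$ be a finite ordered set of candidates. Each source $j$ checks each candidate $a$ on its own held-out data, and records an endorsement $e_{ja}\in\{0,1\}$.

One could keep a candidate whenever $s/2$ sources not previously used endorse it. This gives at most $2K/s$ candidates. However, a compatible source will endorse some of the exponentially many poor candidates by chance, and it may be used up on one of them. Algorithm~\ref{alg:select} prevents this by randomizing the quorum, so that no single source has much influence on acceptance.

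\begin{algorithm}[ht]
\caption{Shortlist}
\label{alg:select}
\begin{algorithmic}[1]
\Require Endorsements $(e_{ja})$; integer $s$; parameter $\kappa\ge4s^{-1}\log|\cA|$.
\State Set $\cL=\emptyset$ and mark every source as free.
\For{$a\in\cA$, in order}
\State Let $x$ be the number of free sources that endorse $a$.
\State With probability $\pi(x)=\min\{1,e^{\kappa(x-s/2)}\}$, add $a$ to $\cL$ and mark these sources as used.
\EndFor
\State \Return $\cL$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Shortlisting]
\label{lem:select}
For every endorsement matrix, $\E|\cL|\le4K/s+1\le2e^L$.

Let $S$ be a fixed set of $s$ sources, and let $\cF$ be a $\sigma$-field. Suppose that, given $\cF$, each row $j\in S$ is independent of the rest of the matrix. Let $U\subseteq\cA$ and $a^\ast\in\cA$ be $\cF$-measurable. Suppose that each $j\in S$ has an event $E_j\in\cF$, of probability at least $1-\eta$, on which
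\[
\Pr(e_{ja^\ast}=0\mid\cF)\le\omega
\qquad\text{and}\qquad
\Pr(e_{ja}=1\mid\cF)\le\omega\quad\text{for all }a\notin U.
\]
Then $\Pr(\cL\cap U=\emptyset)\le8\eta+16e^{\kappa+L}\omega$.
\end{lemma}

The proof is in Appendix~\ref{pf:select}. With $e^{sL}$ candidates we may take $\kappa=4L$. Each check then needs error probability $e^{-O(L)}$, whereas a union bound over candidates would require $e^{-sL}$. The argument adapts ideas from differential privacy: charging an individual only when it is covered \citep{gupta2010,kaplan2021}, and deducing generalization from stability \citep{dwork2015}.

\subsection{Fusion stage}
The fusion stage keeps a current pool $B$ and repeatedly looks for a pool $A$ closer to $Q_c$. The improvement is linear in $\xi_c$:
\begin{equation}
G_A\coloneqq D^2(Q_B,Q_c)-D^2(Q_A,Q_c)=\langle\xi_A-\xi_B,\ 2\xi_c-\xi_A-\xi_B\rangle .
\label{eq:gain}
\end{equation}
A small sample can therefore estimate $G_A$ more accurately than it can estimate either distance.

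Fix an equivalence radius $\theta>0$ and a failure probability $\eta\in(0,1)$. Put $r_i=256\,\theta\,(32/31)^{i/2}$, and let $I\ge0$ be the least integer with $r_I^2\ge2$. For $1\le i\le I$, set
\[
\lambda_i=\frac1{i(i+1)},\quad
\ell_i=\Big\lfloor\frac{\lambda_i\ell}6\Big\rfloor,\quad
m_i=\Big\lfloor\frac{\lambda_im}2\Big\rfloor,\quad
\eta_i=\frac{\lambda_i\eta}{36},\quad
\tau_i=\frac{r_i^2}{32},\quad
V_i=100r_i^2+\frac{8d}{\eta_is\ell_i}.
\]
Rounds with $\ell_i=0$ or $m_i=0$ are skipped. Algorithm~\ref{alg:fusion} uses only the first $\lfloor\ell/2\rfloor$ observations of each source and the first $\lfloor m/2\rfloor$ controls.

\begin{algorithm}[ht]
\caption{Multi-source fusion}
\label{alg:fusion}
\begin{algorithmic}[1]
\Require Sources; concurrent controls; $s$, $\theta$, $\eta$.
\State Let $\cA$ be the set of pools of size $s$, and set $B=\{1,\dots,s\}$.
\For{$i=I,I-1,\dots,1$}
\State Take three fresh batches of size $\ell_i$ from each source, with empirical laws $\hat Q_j,\hat Q_j',\hat Q_j''$. Take $m_i$ fresh controls, with empirical law $\hat Q''_c$.
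\State For $A\in\cA$ put $v_A=\xi_{\hat Q_A}-\xi_{\hat Q_B}$. Call $A$ \emph{retained} if $\|v_A\|^2\le V_i$. Let $f_A$ be the function $v_A$ clipped to $[-V_i/\tau_i,\,V_i/\tau_i]$.
\State For $j\in\{1,\dots,K,c\}$ compute $\hat G_{jA}=2\hat Q_j''f_A-\hat Q_A'f_A-\hat Q_B'f_A$.
\State Source $j$ endorses $A$ if $A$ is retained and $\hat G_{jA}\ge22\tau_i$. Run Algorithm~\ref{alg:select} with $\kappa=4L$.
\State If some retained $A\in\cL$ has $\hat G_{cA}\ge8\tau_i$, replace $B$ by the first such $A$.
\EndFor
\State \Return $\hat A=B$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Accuracy of the fused control]
\label{thm:fusion}
There is a constant $C_\eta\ge1$, depending only on $\eta$, with the following property. Suppose Assumption~\ref{ass:kernel} holds, at least $s$ sources satisfy $D(Q_j,Q_c)\le\theta$, and
\begin{equation}
\theta^2\ge C_\eta\bigg(\frac Lw+\sqrt{\frac{dL}{w\,s\ell}}\bigg).
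\label{eq:floor}
\end{equation}
Then $D(Q_{\hat A},Q_c)\le256\,\theta$ with probability at least $1-\eta$.
\end{theorem}

The proof is in Appendix~\ref{pf:fusion}. No separation between compatible and incompatible sources is assumed. The selected pool may contain incompatible sources, provided their biases cancel.

\subsection{Causality test: partial permutation}
Pair the remaining $m'=\lceil m/2\rceil$ controls $X_i$ with $m'$ treated outcomes $Y_i$. Let $\hat Q_t$ be the empirical law of the other $n-m'$ treated outcomes. Given a reference sample with empirical law $\hat P$, put $v=\xi_{\hat P}-\xi_{\hat Q_t}$ and $Z_i=v(X_i)-v(Y_i)$. Define
\begin{equation}
\hat p(\hat P)=2^{-m'}\,\#\Big\{\sigma\in\{-1,1\}^{m'}:\ \sum_i\sigma_iZ_i\ge\sum_iZ_i\Big\}.
\label{eq:pvalue}
\end{equation}
This is a witness test \citep{kubler2022}. As in \citet{yang2026}, only trial labels are exchanged.

\subsection{The overall procedure}
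Compute \eqref{eq:pvalue} for two reference samples. The first consists of the last $\lceil\ell/2\rceil$ observations of every source in $\hat A$. The second consists of the first $\lfloor m/2\rfloor$ controls. The \emph{multi-source TTP test} rejects $\cH_0$ if either p-value is at most $\alpha/2$.

\begin{theorem}[Validity and power]
\label{thm:overall}
The multi-source TTP test is valid at level $\alpha$ for all sample sizes and all distributions, also conditionally on the outcome of the fusion stage.

Suppose Assumption~\ref{ass:kernel} holds and $\eta=\beta/2$. There is $C=C(\alpha,\beta)$ such that the power is at least $1-\beta$ in each of the following cases:
\begin{enumerate}
\item $D^2(Q_c,Q_t)\ge C\sqrt d/m$;
\item the conditions of Theorem~\ref{thm:fusion} hold, and $D^2(Q_c,Q_t)\ge C\big(\theta^2+\sqrt{d/(mn)}\big)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:overall}. By the first case, misleading sources cannot destroy consistency.

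\begin{remark}[Choosing $s$ and $\theta$]
The true number of compatible sources need not be known. Given a target effect size $\varepsilon$ in MMD, take $\theta$ to be a small constant multiple of $\varepsilon$, and take the least $s$ satisfying \eqref{eq:floor}. The right side of \eqref{eq:floor} decreases in $s$. This one test therefore covers every larger number of compatible sources and every smaller drift.
\end{remark}

\subsection{Extension to arbitrary tests}
Shortlisting does not rely on kernels. The next result holds on any outcome space, without Assumption~\ref{ass:kernel}.

\begin{theorem}[From one source to many]
\label{thm:any}
There is an absolute constant $C$ with the following property. Let $\alpha,\eta\in(0,1)$ and $1\le t\le s$. Let $\phi_0$ be any single-source test, valid at level $\eta$, that uses $m_0$ controls, $n_0$ treated outcomes and $t\lfloor\ell/2\rfloor$ historical outcomes. Put $x=L+\log(1/(\alpha\eta))$, and suppose
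\[
w\ge Cm_0x,\qquad n\ge n_0+Ctm_0x .
\]
Then there is a multi-source test $\phi$, valid at level $\alpha$, such that for every pair $(Q_c,Q_t)$ the following holds. If $\phi_0$ has power at least $1-\eta$ when its historical sample comes from $Q_c$, then $\phi$ has power at least $1-C\eta$ whenever at least $s$ of the $K$ sources equal $Q_c$.
\end{theorem}

The proof is in Appendix~\ref{pf:any}. Thus, given large enough sources and treatment arm, not knowing the compatible sources costs at most a factor $O(\log(eK/s))$ in concurrent controls, in every model.

\section{Limits of borrowing}
\label{sec:limits}

\subsection{The minimax rate}
Fix $\nu>0$, $M>1$ and a dimension $p$. Let $\cP$ be the H\"older class of densities on $[0,1]^p$: derivatives of orders $0,\dots,\lceil\nu\rceil-1$ are bounded by $M$, and those of the highest order are H\"older with exponent $\nu-\lceil\nu\rceil+1$ and constant $M$.

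Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\varepsilon^\ast$ be the infimum of those $\varepsilon$ for which some test, valid at level $\alpha$, has power at least $1-\beta$ whenever
\begin{itemize}
\item $q_c,q_t\in\cP$ and $\|q_c-q_t\|_2\ge\varepsilon$;
\item every source has a density bounded by $M$, and at least $s$ of them satisfy $\|q_j-q_c\|_2\le\theta$.
\end{itemize}

\begin{theorem}[Minimax separation rate]
\label{thm:minimax}
Let $\theta\ge0$, $\gamma=\nu/(4\nu+p)$, and
\[
\rho=\min\bigg\{m^{-2\gamma},\ \theta+\sqrt{\frac Lw}+\Big(\frac L{w\,s\ell}\Big)^\gamma+(mn)^{-\gamma}\bigg\}.
\]
Then $\varepsilon^\ast\le C\rho$, and the multi-source TTP test attains this bound. Conversely, $\varepsilon^\ast\ge c\rho$ if either
\[
\ell\ge m\qquad\text{or}\qquad 2s\le K\le m^{2p/(4\nu+p)} .
\]
The constants $c,C>0$ depend only on $\nu,p,M,\alpha,\beta$. The lower bound holds even if all sources are required to lie in $\cP$.
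\end{theorem}

The two bounds are proved in Appendices~\ref{pf:upper} and~\ref{pf:lower}.

\begin{remark}[Large sources]
Let $\ell\ge m$, $n\ge s\ell$ and $\theta=0$. The second entry of $\rho$ is then, up to constants, the rate of an oracle that knows the compatible sources but has $m/L$ concurrent controls. So the factor $L$ in Theorem~\ref{thm:any} cannot be improved in general.

For example, take $\nu=p=1$, $\ell=m$, $s\asymp\sqrt m$, $K=m^{10}$ and $n\asymp m^{3/2}$. The trial alone has rate $m^{-2/5}$, and one source known to be compatible does not improve it. The whole collection, in which almost every source may be biased, gives $\sqrt{(\log m)/m}$.
\end{remark}

\begin{remark}[Small sources]
In the second regime, with $\ell<m$, a gain in rate requires $s\ell^2\gg m^2L$. For an oracle the corresponding requirement is $s\ell\gg m$. Dividing a fixed amount of compatible data among many small unidentified sources can therefore remove all of its value.
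\end{remark}

\subsection{A computational barrier}
Algorithm~\ref{alg:fusion} examines $\binom Ks$ pools per round. The planted clique conjecture suggests that a superpolynomial search is sometimes necessary. It asserts that, for $a<1/2$, no randomized polynomial-time algorithm recovers a clique of size $\lceil d^a\rceil$ planted in the random graph $G(2d,1/2)$ with probability tending to one. \citet{berthet2013} used a conjecture of this type for the related problem of sparse principal component detection.

\begin{proposition}[Reduction from planted clique]
\label{prop:clique}
Fix $a\in(1/3,1/2)$ and $\alpha+\beta<1$. On $\{1,\dots,d\}$ let $k(x,y)=(d/2)\ind\{x=y\}$, and take
\[
K=d-1,\qquad s=\lfloor d^a/4\rfloor,\qquad m=\ell=\big\lfloor d/(2\lceil\log^2d\rceil)\big\rfloor,\qquad n=d^2 .
\]
Consider the alternatives that satisfy Assumption~\ref{ass:kernel}, have at least $s$ sources equal to $Q_c$, and have $D^2(Q_c,Q_t)\ge d^{a-1}/8$. For large $d$, the multi-source TTP test, with equality in \eqref{eq:floor}, has power at least $1-\beta$ against all of them. If a polynomial-time test, valid at level $\alpha$, does the same, then the planted clique conjecture is false.
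\end{proposition}

The proof is in Appendix~\ref{pf:clique}. Up to logarithms, the trial alone detects $D^2\approx d^{-1/2}$ here, and our test detects $d^{-(1+a)/2}$. For $a$ near $1/2$, the conjecture leaves efficient procedures almost none of this gain. This applies in particular to efficiently computable weights based on distances to the concurrent controls.

\section{Discussion}
\label{sec:discussion}
Historical sources carry information about one another's reliability. Using it allows a trial to benefit from a compatible minority that it could not recognize one source at a time. The Type-I error guarantee still rests on the trial alone.

The results concern rates. The constants are large and have not been optimized, and we report no experiments. For $\ell<m$, our lower bound matches the upper bound only under the second condition of Theorem~\ref{thm:minimax}. The cases of a compatible majority of small sources, and of very many small sources, are not settled here. Proposition~\ref{prop:clique} concerns $s\ll\sqrt K$, and we have not determined the best polynomial-time rate for larger $s$. Unequal source sizes and covariate adjustment are further directions.

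\appendix
\section{Auxiliary results}

\begin{lemma}
\label{lem:conc}
Suppose Assumption~\ref{ass:kernel} holds. Let $Q$ be any mixture of the laws listed there. Let $\hat P$ be the empirical law of $N$ independent observations, each from such a law, and put $P=\E\hat P$.
\begin{enumerate}
\item[(i)] $Qv^2\le\|v\|^2$ for $v\in\cH_k$. Also $D^2(P,Q)\le2$ and $\E\|\xi_{\hat P}-\xi_P\|^2\le d/N$.
\item[(ii)] Let $\|v\|^2\le V$, and let $f$ be $v$ clipped to $[-V/\tau,V/\tau]$. Then $|Qf-Qv|\le\tau/4$, and
$\Pr(|\hat Pf-Pf|>\tau)\le2e^{-N\tau^2/(4V)}$.
\item[(iii)] If $g\in\cH_k$, $|g|\le2$ and $\zeta>0$, then
$\Pr\big(|\hat Pg-Pg|>\tfrac32\|g\|\zeta+3\zeta^2\big)\le2e^{-N\zeta^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The reproducing property gives $Qv^2=\langle v,\int v(x)k(\cdot,x)\,dQ(x)\rangle$. By Cauchy--Schwarz and $2v(x)v(y)\le v(x)^2+v(y)^2$,
\[
(Qv^2)^2\le\|v\|^2\iint v(x)v(y)k(x,y)\,dQ(x)\,dQ(y)\le\|v\|^2\,Q(v^2\xi_Q)\le\|v\|^2\,Qv^2 .
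\]
Next, $\|\xi_Q\|^2=Q\xi_Q\le1$ and $\langle\xi_P,\xi_Q\rangle\ge0$. The last claim follows from independence and $k(x,x)\le d$.

(ii) The bias bound follows from (i) and $(|v|-T)_+\le v^2/(4T)$. For independent variables with variances at most $\sigma^2$, each within $b$ of its mean, Bernstein's inequality bounds the probability that their average deviates by more than $u$ by $2\exp\{-Nu^2/(2\sigma^2+2bu/3)\}$. Take $\sigma^2=V$, $b=2V/\tau$ and $u=\tau$.

(iii) The same bound is at most $2e^{-N\zeta^2}$ when $u\ge\sqrt2\,\sigma\zeta+2b\zeta^2/3$. Take $\sigma=\|g\|$ and $b=4$.
\end{proof}

\begin{lemma}
\label{lem:witness}
Suppose Assumption~\ref{ass:kernel} holds, and put $\delta=\xi_c-\xi_t$. Let $\hat P$ be as in Lemma~\ref{lem:conc}, independent of the paired controls and of the treatment arm, with $\|\xi_P-\xi_c\|\le\|\delta\|/2$. Put $h=1/N+1/(n-m')$. If
\[
\|\delta\|^2\ge C(\alpha,\beta)\big(h+1/m+\sqrt{dh/m}\big),
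\]
then $\hat p(\hat P)\le\alpha/2$ with probability at least $1-\beta/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:conc}(i), $\langle v,\delta\rangle$ has variance at most $h\|\delta\|^2$. Its mean is at least $\|\delta\|^2/2$, and $\E\|v\|^2\le3\|\delta\|^2+dh$. For large $C$, Chebyshev's and Markov's inequalities give, with probability at least $1-\beta/4$,
\[
\langle v,\delta\rangle\ge\|\delta\|^2/4,\qquad\|v\|^2\le8(3\|\delta\|^2+dh)/\beta .
\]
Condition on such a $v$, and put $u=\|\delta\|^2/8$. The average $\bar Z$ has mean $\langle v,\delta\rangle\ge2u$ and variance at most $2\|v\|^2/m'$. Its randomly signed version $\bar Z^\sigma$ has second moment at most $4\|v\|^2/m'$. Hence
\[
\Pr(\hat p>\alpha/2\mid v)\le\Pr(\bar Z<u\mid v)+\frac2\alpha\Pr(\bar Z^\sigma\ge u\mid v)\le\Big(2+\frac8\alpha\Big)\frac{\|v\|^2}{m'u^2},
\]
which is at most $\beta/4$ for large $C$.
\end{proof}

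The next lemma is known \citep{ingster1987,arias2018}. We include its short proof.

\begin{lemma}
\label{lem:hist}
Let $J$ be a positive multiple of $\lceil\nu\rceil$. Let $\Pi$ be the orthogonal projection onto functions that are constant on the cubes of the grid with side $1/J$. There are $c,C>0$, depending only on $\nu,p,M$, such that $\|\Pi(q-q')\|_2\ge c\|q-q'\|_2-CJ^{-\nu}$ for all $q,q'\in\cP$.
\end{lemma}

\begin{proof}
On each cube of side $\lceil\nu\rceil/J$, replace $q-q'$ by its Taylor polynomial of degree less than $\lceil\nu\rceil$. The uniform error is at most $CJ^{-\nu}$. A univariate polynomial of this degree with zero integral on $\lceil\nu\rceil$ disjoint intervals must vanish. By tensorization, $\Pi$ is injective on these polynomials. Finite dimensionality and scaling then give $\|\Pi g\|_2\ge c\|g\|_2$ for the piecewise polynomial $g$. The triangle inequality completes the proof.
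\end{proof}

\section{Main proofs}

\subsection{Proof of Lemma~\ref{lem:select}}
\label{pf:select}
At most $4K/s$ candidates can be accepted with $x\ge s/4$, since each uses up $x$ sources. The expected number accepted with $x<s/4$ is at most $|\cA|e^{-\kappa s/4}\le1$. This proves the first claim.

Fix the matrix $e$ and a source $j$. Let $e^{-j}$ be $e$ with row $j$ set to zero, and let $P_a(e^{-j})$ be the probability that the algorithm accepts $a$ on input $e^{-j}$. We claim that
\begin{equation}
\Pr(j\text{ becomes used at step }a\mid e)\le e^\kappa\,e_{ja}\,P_a(e^{-j}).
\label{eq:stable}
\end{equation}
The event requires that $e_{ja}=1$, that every earlier candidate endorsed by $j$ is rejected, and that $a$ is accepted. Consider any sequence of decisions up to step $a$ with these properties. Along it, the free sources before each step are the same under $e$ and $e^{-j}$. Write $x$ for the count at a step under $e^{-j}$.
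\begin{itemize}
\item A step not endorsed by $j$ has the same probability under both inputs.
\item An earlier step endorsed by $j$ has probability $1-\pi(x+1)\le1-\pi(x)$ under $e$.
\item The last step has probability $\pi(x+1)\le e^\kappa\pi(x)$ under $e$.
\end{itemize}
Multiplying, and summing over sequences, proves \eqref{eq:stable}.

Now let $j\in S$. Conditional independence and the first claim, applied to $e^{-j}$, show that on $E_j$
\[
\Pr(j\text{ becomes used at some }a\notin U\mid\cF)\le e^\kappa\omega\,\E\Big[\sum_aP_a(e^{-j})\Bigm|\cF\Big]\le2e^{\kappa+L}\omega .
\]
By Markov's inequality, outside an event of probability $4(\eta+2e^{\kappa+L}\omega)$, fewer than $s/4$ members of $S$ are used by candidates outside $U$. Similarly, outside an event of probability $4(\eta+\omega)$, at least $3s/4$ members of $S$ endorse $a^\ast$.

Suppose both statements hold. If at least $s/2$ of these endorsers are free when $a^\ast$ is reached, then $a^\ast$ is accepted and they become used. Otherwise more than $s/4$ of them are used already. In both cases at least $s/4$ members of $S$ end up used, so one of them is used by a candidate in $U$. The two exceptional probabilities sum to at most $8\eta+16e^{\kappa+L}\omega$. \qed

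\subsection{Proof of Theorem~\ref{thm:fusion}}
\label{pf:fusion}
Fix a set $S$ of $s$ sources within distance $\theta$ of $Q_c$. By Lemma~\ref{lem:conc}(i), the initial pool satisfies $D(Q_B,Q_c)\le r_I$. We show that if $D(Q_B,Q_c)\le r_i$ before round $i$, then $D(Q_B,Q_c)\le r_{i-1}$ after it, with conditional probability at least $1-36\eta_i$. Since $\sum_i36\eta_i\le\eta$, this proves the theorem.

\paragraph{Step 1: batch sizes.}
Put $w_i=\min(\ell_i,m_i)$ and $x_i=5L+\log(4/\eta_i)$. For $1\le i\le I$ we have $3>r_i^2\ge(32/31)^iC_\eta/w$. If $C_\eta$ is large, this gives $\lambda_iw\ge6$. Hence $w_i\ge\lambda_iw/12$ and $\ell_i\ge\lambda_i\ell/12$, and no round is skipped. Consequently, for some $C'$ depending only on $\eta$,
\[
\frac{4V_ix_i}{w_i\tau_i^2}\le C'\lambda_i^{-4}\Big(\frac{31}{32}\Big)^{i}\Big(\frac L{w\theta^2}+\frac{dL}{ws\ell\theta^4}\Big).
\]
The factor $\lambda_i^{-4}(31/32)^i$ is bounded in $i$. By \eqref{eq:floor}, for large $C_\eta$,
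\begin{equation}
w_i\tau_i^2\ge4V_ix_i .
\label{eq:budget}
\end{equation}

From now on, condition on the earlier rounds, assume $D(Q_B,Q_c)\le r_i$, and drop the index from $r,\tau,V,x$. Note that $\theta\le r/256$ and $|\cA|\le e^{sL}$. Let $\cF$ be generated by the first two batches of all sources in this round.

\paragraph{Step 2: events that hold for all pools.}
Put $\zeta=\tau/(20r)=r/640$. By \eqref{eq:budget} and $V\ge100r^2$,
\[
s\ell_i\zeta^2\ge s\ell_i\tau^2/(4V)\ge sx .
\]
For $j\in S\cup\{c\}$ put $g_{jA}=2\xi_j-\xi_A-\xi_B$, a nonrandom function bounded by $2$. Put $u_A=\xi_A-\xi_B$. Let $E_j\in\cF$ be the event that:
\begin{enumerate}
\item[(a)] $S$ is retained;
\item[(b)] $|(\hat Q_A'-Q_A)f_A|\le\tau$ and $|(\hat Q_B'-Q_B)f_A|\le\tau$ for every retained $A$;
\item[(c)] $|\langle v_A-u_A,g_{jA}\rangle|\le3\|g_{jA}\|\zeta+6\zeta^2$ for every $A\in\cA$.
\end{enumerate}
We have $\|u_S\|\le2r$ and $\E\|v_S-u_S\|^2\le4d/(s\ell_i)$. By Markov's inequality, (a) fails with probability at most $\eta_i$. For (b), apply Lemma~\ref{lem:conc}(ii) conditionally on the first batches. For (c), apply Lemma~\ref{lem:conc}(iii) to $\hat Q_A$ and to $\hat Q_B$. Each of (b) and (c) fails with probability at most $4e^{sL-sx}\le\eta_i$. Thus $\Pr(E_j)\ge1-3\eta_i$.

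\paragraph{Step 3: accuracy of one score.}
We claim that on $E_j$, for every retained $A$,
\begin{equation}
\Pr\Big(\big|(\hat G_{jA})_+-(G_A)_+\big|>7\tau\Bigm|\cF\Big)\le\omega\coloneqq2e^{-x}.
\label{eq:score}
\end{equation}
By Lemma~\ref{lem:conc}(ii) and \eqref{eq:budget}, $|(\hat Q_j''-Q_j)f_A|\le\tau$ except with conditional probability $\omega$. In that case, (b) and the bound on the clipping bias give
\begin{equation}
|\hat G_{jA}-\langle v_A,g_{jA}\rangle|\le2\tau+2\tau+4\cdot\tau/4=5\tau .
\label{eq:e1}
\end{equation}

Write $a=\|\xi_j-\xi_A\|$ and $b=\|\xi_j-\xi_B\|\le2r$. Then $\langle u_A,g_{jA}\rangle=b^2-a^2$ and $\|g_{jA}\|\le a+b$. If $a\le4r$, the bound in (c) is at most $18r\zeta+6\zeta^2\le\tau$. If $a>4r$, that bound is less than $a^2/4$, while $b^2-a^2\le-3a^2/4$. Both $\langle v_A,g_{jA}\rangle$ and $\langle u_A,g_{jA}\rangle$ are then negative. In either case,
\begin{equation}
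\big|\langle v_A,g_{jA}\rangle_+-\langle u_A,g_{jA}\rangle_+\big|\le\tau .
\label{eq:e2}
\end{equation}

Finally, \eqref{eq:gain} gives $\langle u_A,g_{jA}\rangle-G_A=2\langle u_A,\xi_j-\xi_c\rangle$. If $\langle u_A,g_{jA}\rangle\ge0$, then $\|u_A\|\le a+b\le4r$. If $G_A\ge0$, then likewise $\|u_A\|\le2r$. Therefore
\begin{equation}
\big|\langle u_A,g_{jA}\rangle_+-(G_A)_+\big|\le8r\theta\le\tau .
\label{eq:e3}
\end{equation}
Adding \eqref{eq:e1}--\eqref{eq:e3} proves \eqref{eq:score}.

\paragraph{Step 4: progress.}
The control batch is independent of $\cF$ and $\cL$. By \eqref{eq:score} and the bound on $\E|\cL|$, outside an event of probability $3\eta_i+2e^L\omega\le4\eta_i$,
\begin{equation}
\big|(\hat G_{cA})_+-(G_A)_+\big|\le7\tau\qquad\text{for all retained }A\in\cL .
\label{eq:control}
\end{equation}
Under \eqref{eq:control}, any replacement of $B$ decreases $D^2(Q_B,Q_c)$ by at least $\tau$. Since $r_{i-1}^2=r^2-\tau$, we are done if $D^2(Q_B,Q_c)\le r^2-\tau$ already.

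Otherwise $G_S\ge r^2-\tau-\theta^2\ge30\tau$. Let $U$ be the set of retained pools with $G_A\ge15\tau$. By (a) and \eqref{eq:score}, Lemma~\ref{lem:select} applies with $a^\ast=S$ and failure probability $3\eta_i$. It gives
\[
\Pr(\cL\cap U=\emptyset)\le24\eta_i+32e^{5L-x}=32\eta_i .
\]
Under \eqref{eq:control}, every member of $\cL\cap U$ has $\hat G_{cA}\ge8\tau$. A replacement therefore occurs, and the new squared distance is at most $r^2-\tau$. The total failure probability is at most $36\eta_i$. \qed

\subsection{Proof of Theorem~\ref{thm:overall}}
\label{pf:overall}
Condition on the randomization in the fusion stage and on all observations except the pairs $(X_i,Y_i)$. This fixes $\hat A$ and both witnesses. Under $\cH_0$, the $Z_i$ for either witness are independent and symmetric. Each p-value is therefore at most $\alpha/2$ with conditional probability at most $\alpha/2$. This proves validity.

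Note that $n-m'\ge n/3$. In the first case, apply Lemma~\ref{lem:witness} to the first $\lfloor m/2\rfloor$ controls. Here $P=Q_c$ and $h\le6/m$, and we use $d\ge1$.

In the second case, take $C\ge512^2$. By Theorem~\ref{thm:fusion}, $\|\xi_{\hat A}-\xi_c\|\le\|\delta\|/2$ with probability at least $1-\beta/2$. Conditionally on the fusion stage, apply Lemma~\ref{lem:witness} to the unused observations of $\hat A$, for which $h\le2/(s\ell)+3/n$. Its condition holds for large $C$, because \eqref{eq:floor} bounds both $h+1/m$ and $\sqrt{d/(ms\ell)}$ by constant multiples of $\theta^2$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}
\label{pf:any}
Call $m_0$ observations a \emph{block}. Let $b=\lceil C_1x\rceil$, for a large absolute constant $C_1$. The test is built as follows.
\begin{enumerate}
\item Let $\cA$ be a sequence of $\lceil e^{tL}/\eta\rceil$ independent uniform $t$-subsets of the sources.
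\item For $A\in\cA$, insert into $\phi_0$ the first $n_0$ treated outcomes and the first $\lfloor\ell/2\rfloor$ observations of each source in $A$. This leaves a function $f_A$ of one control block, with values in $[0,1]$.
\item Retain $A$ if the average of $f_A$ over $tb$ further treated blocks is at most $1/4$.
\item A source endorses a retained $A$ if the average of $f_A$ over $b$ further blocks of that source is at least $3/4$. Run Algorithm~\ref{alg:select} with $\kappa=4L+4\log(2/\eta)$. This choice is allowed because $t\le s$.
\item Pair $b$ control blocks $X_i$ with $b$ unused treated blocks $Y_i$. Calibrate
\[
T=\max_{A\in\cL}\frac1b\sum_{i=1}^b\{f_A(X_i)-f_A(Y_i)\}
\]
at level $\alpha$ by swapping within pairs. If $\cL$ is empty, do not reject.
\end{enumerate}
The assumed sample sizes suffice for these steps. Validity follows as in Appendix~\ref{pf:overall}.

For power, fix $s$ sources $S$ equal to $Q_c$. Write $\mu_c(A)$ and $\mu_t(A)$ for the means of $f_A$ on a fresh control block and a fresh treated block. Each candidate lies in $S$ with probability $\binom st/\binom Kt\ge e^{-tL}$. So some candidate does, except with probability at most $\eta$. Let $a^\ast$ be the first one, or an arbitrary candidate if there is none.

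Given that $a^\ast\subseteq S$, validity of $\phi_0$ yields $\E\mu_t(a^\ast)\le\eta$, and its power yields $\E\{1-\mu_c(a^\ast)\}\le\eta$. Thus $\mu_t(a^\ast)\le1/8$ and $\mu_c(a^\ast)\ge7/8$, except with probability $16\eta$. By Hoeffding's inequality, all averages in step 3 are within $1/8$ of their means, except with probability $2|\cA|e^{-tb/32}\le\eta$. Let $E$ be the intersection of these events, so that $\Pr(E)\ge1-18\eta$.

Let $\cF$ be generated by steps 1--3, and let $U$ consist of the retained candidates with $\mu_c(A)\ge5/8$. By Hoeffding's inequality, Lemma~\ref{lem:select} applies with $E_j=E$ and $\omega=e^{-b/32}$. For large $C_1$ we have $e^{\kappa+L}\omega\le\eta$. Hence, except with probability $O(\eta)$, the event $E$ holds, $\cL$ meets $U$, and $|\cL|\le2e^L/\eta$.

On $E$, members of $U$ satisfy $\mu_c(A)-\mu_t(A)\ge1/4$. Therefore $T\ge1/8$, except with further probability $e^{-b/128}\le\eta$. By Hoeffding's inequality for random signs, the p-value is then at most $|\cL|e^{-b/128}\le\alpha$. \qed

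\subsection{Proof of Theorem~\ref{thm:minimax}: upper bound}
\label{pf:upper}
Let $\varepsilon=C_1\rho$. We may assume $\varepsilon\le\sqrt{2M}$, since otherwise there are no alternatives. By Lemma~\ref{lem:hist}, we can choose $J$ so that $d\coloneqq J^p\le C\varepsilon^{-p/\nu}$ and $\|\Pi(q_c-q_t)\|_2\ge c\varepsilon$ for every alternative. These constants do not depend on $C_1$.

Let $k(x,y)=d/M$ if $x$ and $y$ lie in the same cube, and $k(x,y)=0$ otherwise. For a law $Q$ with density $q$ we have $\xi_Q=\Pi q/M$, so Assumption~\ref{ass:kernel} holds. Also $D^2(Q,Q')=\|\Pi(q-q')\|_2^2/M$. Thus $D(Q_c,Q_t)\ge c\varepsilon/\sqrt M$, and compatible sources have $D(Q_j,Q_c)\le\theta$.

Run the test with equivalence radius $\theta'=c'\varepsilon$, for a small constant $c'$. Observe that $d/\varepsilon^4\le C\varepsilon^{-1/\gamma}$. If $\rho=m^{-2\gamma}$, the first case of Theorem~\ref{thm:overall} holds for large $C_1$. Otherwise each of
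\[
\frac\theta\varepsilon,\qquad\frac L{w\varepsilon^2},\qquad\frac{dL}{ws\ell\varepsilon^4},\qquad\frac d{mn\varepsilon^4}
\]
tends to zero, uniformly in the parameters, as $C_1\to\infty$. For large $C_1$ we therefore have $\theta\le\theta'$, and the second case holds with $\theta'$ in place of $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}: lower bound}
\label{pf:lower}
For each of several quantities $T$, we show that separation $\varepsilon=c\min(m^{-2\gamma},T)$ cannot be detected. It suffices to find a mixture of null laws and a mixture of alternative laws whose total variation distance is less than $1-\alpha-\beta$.

We use the perturbations of \citet{ingster1987}. Fix a smooth $\psi$, compactly supported in $(0,1)^p$, with $\int\psi=0$ and $\int\psi^2=1$. Put $J=\lfloor(c_1/\varepsilon)^{1/\nu}\rfloor$ and $d=J^p$. For $\sigma\in\{-1,1\}^d$ define
\[
q_\sigma(x)=1+\varepsilon\sum_{i\in\{0,\dots,J-1\}^p}\sigma_i\,\psi(Jx-i).
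\]
For a small constant $c_1$ and $c\le c_1$, these densities lie in $\cP$. They satisfy
\[
\|q_\sigma-1\|_2=\varepsilon,\qquad\int q_\sigma q_{\sigma'}=1+\varepsilon^2\langle\sigma,\sigma'\rangle/d .
\]
Since $d\gtrsim\varepsilon^{-p/\nu}$, there is $\lambda=\lambda(c)$, tending to zero with $c$, such that
\begin{equation}
\varepsilon^4/d\le\lambda\min(m^{-2},T^{1/\gamma}).
\label{eq:lambda}
\end{equation}
All sign vectors below are uniformly distributed. For independent $\sigma,\sigma'$,
\begin{equation}
\E\big(1+\varepsilon^2\langle\sigma,\sigma'\rangle/d\big)^m\le\exp\{m^2\varepsilon^4/(2d)\}\le e^{\lambda}.
\label{eq:ingster}
\end{equation}

\paragraph{Case 1: $T=\theta>0$.}
Let $Q_t$ and all sources be uniform. Take $q_c=1$ under the null and $q_c=q_\sigma$ under the alternative. All sources are compatible, since $\varepsilon\le\theta$. By \eqref{eq:ingster}, the $\chi^2$ divergence is at most $e^\lambda-1$.

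\paragraph{A posterior bound.}
Let $H$ be a sample of size $N$ from $q_\sigma$. Let $X_1,\dots,X_m$ be independent uniform variables, independent of $(\sigma,H)$. Define the predictive density
\[
\Lambda(H)=\E\Big[\prod_{i=1}^mq_\sigma(X_i)\Bigm|H,X\Big].
\]
The likelihood of $H$ factorizes over cubes. Given $H$, the signs are therefore independent, with means $a_i=(F_i^+-F_i^-)/(F_i^++F_i^-)$. Here $F_i^\pm$ is the likelihood of $H$ under the density $1\pm\varepsilon\psi(J\,\cdot-i)$.

Let $\E_0$ refer to a uniform sample. Under $\E_0$, given the allocation of observations to cubes, the factors for different cubes are independent with mean one. Hence
\[
\E a_i^2=\E_0\frac{(F_i^+-F_i^-)^2}{2(F_i^++F_i^-)}\le\E_0\Big(\sqrt{F_i^+}-\sqrt{F_i^-}\Big)^2\le\frac{2N\varepsilon^2}d .
\]
The last step uses subadditivity of squared Hellinger distance and $(\sqrt{1+u}-\sqrt{1-u})^2\le2u^2$. So the event $\Omega(H)=\{\sum_ia_i^2\le2N\varepsilon^2/\sqrt\lambda\}$ has probability at least $1-\sqrt\lambda$.

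Let $\sigma,\sigma'$ be independent draws from the posterior, and put $u=m\varepsilon^2/d$. Then
\[
\E[\Lambda(H)^2\mid H]\le\E\big[e^{u\langle\sigma,\sigma'\rangle}\mid H\big]=\prod_i(\cosh u+a_i^2\sinh u).
\]
Each factor is at most $\min(e^u,e^{u^2/2+ua_i^2})$. It follows that
\begin{equation}
\E\big[\Lambda(H)^2\ind_{\Omega(H)}\big]\le\exp\min\Big\{m\varepsilon^2,\ \lambda+\frac{2mN\varepsilon^4}{d\sqrt\lambda}\Big\}.
\label{eq:posterior}
\end{equation}

\paragraph{Case 2: $T=\sqrt{L/m}$ or $T=(L/(ms\ell))^\gamma$.}
Form $R=\lfloor K/s\rfloor\ge e^{L-1}/2$ groups of $s$ sources. Group $g$ has density $q_{\sigma^g}$, where the $\sigma^g$ are independent, and its data are $H_g$. The remaining sources and $Q_t$ are uniform. Under the null, $Q_c$ is uniform. Under the alternative, $Q_c$ is the law of a uniformly chosen group.

The likelihood ratio of the two mixtures is $\bar\Lambda=R^{-1}\sum_g\Lambda(H_g)$. Let $\tilde\Lambda=R^{-1}\sum_g\Lambda(H_g)\ind_{\Omega(H_g)}$. Under the null, $\E\tilde\Lambda\ge1-\sqrt\lambda$. Take $N=s\ell$ in \eqref{eq:posterior}. For either value of $T$, its right side is at most $e^{\lambda'L}$, where $\lambda'=\max(c^2,3\sqrt\lambda)$, and $\lambda'\le1$ for small $c$. Terms involving two different groups are bounded by \eqref{eq:ingster}. Using $e^{\lambda'L}-1\le\lambda'e^L$, we obtain
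\[
\E\tilde\Lambda^2-1\le(e^\lambda-1)+\frac{e^{\lambda'L}-1}R\le e^\lambda-1+2e\lambda' .
\]
Therefore
\[
\E|\bar\Lambda-1|\le\sqrt\lambda+\big(e^\lambda-1+2e\lambda'+2\sqrt\lambda\big)^{1/2},
\]
which tends to zero with $c$.

\paragraph{Case 3: $T=(mn)^{-\gamma}$.}
Let all sources be uniform and $q_t=q_\sigma$. Take $q_c=q_\sigma$ under the null and $q_c=1$ under the alternative. The density of the null mixture with respect to the alternative mixture is $\Lambda(H)$, where $H$ is the treated sample. The calculation of Case 2 applies with $N=n$, and with $R$ and $L$ replaced by $1$.

\paragraph{Case 4: $2s\le K$ and $T=(L/(s\ell^2))^\gamma$.}
This case adapts the second-moment argument for sparse principal components \citep{cai2015}. Under the null, all laws are uniform. For the alternative, form $s$ disjoint groups, each consisting of $R=\lfloor K/(2s)\rfloor$ pairs of sources. Independently in each group, choose one pair uniformly, and give its members the values $z_j=1$ and $z_j=-1$ in random order. All other $z_j$ are zero. Source $j$ has density $1+z_j(q_\sigma-1)$, while $q_c=q_\sigma$ and $q_t=1$. Exactly $s$ sources equal $Q_c$.

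Let $(\sigma',z')$ be an independent copy of $(\sigma,z)$. Then $\langle z,z'\rangle=2W$, where $W$ is a sum of $s$ independent variables, each equal to $\pm1$ with probability $1/(2R)$ apiece and to $0$ otherwise. The second moment of the likelihood ratio is at most
\[
\E\exp\Big\{\frac{\varepsilon^2\langle\sigma,\sigma'\rangle}d(m+2\ell W)\Big\}
\le\E\exp\Big\{\frac{\varepsilon^4(m+2\ell W)^2}{2d}\Big\}
\le e^\lambda\,\E\exp\Big\{\frac{4\lambda L}sW^2\Big\},
\]
by \eqref{eq:lambda}. Put $L'=\log(eR)$, so that $L'\ge\max(1,L-\log4)\ge L/3$. For all real $u$,
\[
1+(\cosh u-1)/R\le\exp(2u^2/L').
\]
Indeed, if $|u|\ge L'/2$, the left side is at most $e^{|u|}$. If $|u|\le L'/2$, then $(\cosh u-1)/R\le\frac e2u^2e^{-L'/2}\le u^2/L'$.

Thus $\E e^{uW}\le e^{2su^2/L'}$. Averaging over $u\sim\mathcal N(0,2y)$ gives $\E e^{yW^2}\le(1-8sy/L')^{-1/2}$ whenever $8sy<L'$. The second moment is therefore at most $e^\lambda(1-96\lambda)^{-1/2}$, which tends to one as $c\to0$.

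\paragraph{Conclusion.}
If $\ell\ge m$, Cases 1--3 cover all four terms in $\rho$. Suppose instead that $\ell<m$ and $2s\le K\le m^{2p/(4\nu+p)}$. Cases 1, 3 and 4 cover all terms except $\sqrt{L/\ell}$. Put $y=\min(m^{-2\gamma},\sqrt{L/\ell})$. Since $sL\le K$,
\[
y^{1/\gamma}=y^4\,y^{p/\nu}\le\frac{L^2}{\ell^2}\cdot\frac1K\le\frac L{s\ell^2},
\]
so Case 4 covers this term too. In both regimes, $\varepsilon^\ast\ge c\rho/4$. \qed

\subsection{Proof of Proposition~\ref{prop:clique}}
\label{pf:clique}
The threshold for $D^2$ in the second case of Theorem~\ref{thm:overall} is $d^{-(1+a)/2}$ up to logarithmic factors. This is $o(d^{a-1})$ because $a>1/3$, which proves the first claim.

For the second claim, divide the $2d$ vertices into $d$ rows and $d$ columns. With probability tending to one, each side contains at least $d^a/4+1$ clique vertices. Condition on such a clique. For each row and column, record the count $0$ if they are adjacent. Otherwise record an independent $\mathrm{Poisson}(\log2)$ variable conditioned to be positive. The resulting counts are independent. They are zero when both vertices belong to the clique, and $\mathrm{Poisson}(\log2)$ otherwise.

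For each row, list the columns with these multiplicities, in random order. With probability tending to one, every list has length at least $d/2$. Given their lengths, the lists are independent i.i.d.\ samples. A row outside the clique samples from the uniform law $P_0$ on the columns. A row in the clique samples from the uniform law $P_1$ on the columns outside the clique. For large $d$ both laws satisfy Assumption~\ref{ass:kernel}. If there are $b$ clique columns, then
\[
D^2(P_0,P_1)=\frac b{2(d-b)}\ge\frac{d^{a-1}}8 .
\]

Take $\lceil\log^2d\rceil$ disjoint batches of size $m$ from each list. For each row $j$ and each batch index, run the assumed test. Use row $j$ as the concurrent control, the other $d-1$ rows as sources, and $n$ fresh draws from $P_0$ as the treatment arm.

If $j$ is outside the clique, $\cH_0$ holds, so each run rejects with probability at most $\alpha$. If $j$ is in the clique, at least $s$ sources equal $Q_c$, so each run rejects with probability at least $1-\beta$. Runs with different batch indices are independent. By Hoeffding's inequality and a union bound, comparing each rejection frequency with $(\alpha+1-\beta)/2$ classifies all rows correctly with probability tending to one. Exchanging rows and columns recovers the rest of the clique. The random variables used can be simulated in polynomial time with negligible error, so the whole procedure runs in polynomial time. \qed

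\end{document}
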